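# On densities for sums of squared regression errors: the price of an unknown slope

Claude

*Autonomous unpublished manuscript*

**Abstract.** For independent observations with a density of bounded variation, the density of a sum of two squares can be estimated at a point with asymptotic variance $\tau^2\log n/n$, provided $\tau>0$. Schick and Wefelmeyer have shown that this is efficient. We prove that not even the rate extends to the errors of a linear regression model, although the regression parameter can be estimated at the faster parametric rate. Let the $d$ covariates be bounded and centered, with known distribution. Consider the local minimax mean squared error over variation neighborhoods of an error density with finite Fisher information and $\tau>0$. If the covariates have a bounded density, this risk is asymptotically $(d/2)\tau^2(\log n)^2/n$. If there is one covariate with values $\pm1$, it is of order $n^{-5/6}$ up to a logarithmic factor. Corresponding results hold under an additional Hölder condition with exponent below $1/2$. For exponents above $1/2$ the rate for observed errors is attained.

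*Key words:* Local asymptotic minimax risk, nuisance parameter, residuals, multiplicative chaos, nonstandard convergence rates

## 1. Introduction

Let $X_1,\dots,X_n$ be independent with common density $f$, and fix $z>0$. The densities of $|X_1|$ and $X_1^2$ are
$$h(y)=f(y)+f(-y)\quad\text{and}\quad g(y)=\frac{h(\sqrt y)}{2\sqrt y},\qquad y>0 .$$
We want to estimate the value $p_f=g*g(z)$ of the density of $X_1^2+X_2^2$. The local U-statistic of Frees (1994) for this purpose is
$$\hat p_b=\frac{2}{n(n-1)b}\sum_{1\le i<j\le n}k\Big(\frac{z-X_i^2-X_j^2}{b}\Big).$$
Estimators of this type are often $\sqrt n$-consistent; see Giné and Mason (2007). Sums of two squares are an exception. Schick and Wefelmeyer (2009, 2012) proved the following for a continuously differentiable kernel $k$ with support $[-1,1]$.

**Theorem 1.** *Let $f$ have bounded variation, let $\tau^2(f)=h^2(0+)g(z-)$ be positive, and let $b\sim\sqrt{\log n}/n$. Then*
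$$\sqrt{\frac n{\log n}}\,(\hat p_b-p_f)\xrightarrow{d}N(0,\tau^2(f)).$$
*Moreover, $\hat p_b$ is regular and efficient along a locally asymptotically normal submodel through $f$.*

We ask whether this remains possible when the $X_j$ are regression errors. Thus we observe independent copies $(U_j,Y_j)$, $j=1,\dots,n$, of a pair with
$$Y=\theta^\top U+X,$$
where $\theta\in\mathbb R^d$ is unknown, $U$ is bounded and centered with known distribution, and $X$ is independent of $U$ and has density $f$.

There are good reasons to expect that not knowing $\theta$ costs nothing. The rate for $\theta$ is faster than the rate in Theorem 1. The score $-Uf'(X)/f(X)$ for $\theta$ is orthogonal to all functions of $X$, so the condition of Stein (1956) for adaptation holds. Under smoothness and integrability assumptions, convolution estimators keep their parametric rate when they are based on residuals; see Schick and Wefelmeyer (2007, 2013) and Truquet (2016). For smooth error densities, Efromovich (2005) attains the same minimax integrated risk as with observed errors.

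The expectation is wrong. Suppose $U$ has a bounded density, and $f$ has finite Fisher information and $\tau(f)>0$. We show in Section 2 that the local asymptotic minimax mean squared error at $f$, in the model of densities of bounded variation, is
$$\frac d2\,\tau^2(f)\,\frac{(\log n)^2}{n}.\tag{1.1}$$
The efficient variance of Theorem 1 is therefore multiplied by $\frac d2\log n$. Every estimator also misses the rate of Theorem 1 at some fixed parameter. If the neighborhoods are further restricted by a Hölder norm with exponent $s<1/2$, then (1.1) is multiplied by $(1-2s)^2/(1+2s)^2$. For $s>1/2$ the rate of Theorem 1 is attained.

In Section 3 we show that the loss can be a power of $n$. For $d=1$ and densities of bounded variation, three balanced designs behave quite differently.

- If $U$ is uniform on $\{-1,0,1\}$, Theorem 1 applies to the observations with $U_j=0$ and gives an error of order $\sqrt{\log n/n}$.
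- If $U$ is uniform on $[-1,1]$, the minimax error is of order $\log n/\sqrt n$.
- If $U$ is uniform on $\{-1,1\}$, the minimax error is of order $n^{-5/12}$, up to a factor $\log n$ which we do not resolve.

For the lower bound in (1.1) we enlarge the fine-scale part of the least favorable perturbation of Schick and Wefelmeyer (2012) by a factor of order $\sqrt{\log n}$, and hide it by randomizing $\theta$. The likelihood ratio is then an empirical version of the multiplicative chaos of Kahane (1985). We treat it with the truncated second moment argument of Berestycki (2017). A related detection threshold for paths in trees is due to Arias-Castro et al. (2008).

For the upper bounds we compare candidate values of $\theta$ in pairs. This idea comes from Cai and Low (2004) and Juditsky and Nemirovski (2020), who estimate linear functionals on unions of convex sets. Their general bounds leave open a factor that is logarithmic in the number of sets, which is the factor at issue in (1.1). We obtain the exact constant from an explicit identity for the comparison statistics.

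## 2. Result for continuous covariates

In this section we derive a lower bound for the local minimax risk and construct an estimator that attains it. Here and in Section 3, $U$ has a known distribution with $|U|\le1$, $E[U]=0$ and invertible covariance matrix $\Sigma$.

Let $V$ denote total variation. For $0\le s\le1$ let $\mathscr F_s$ be the set of densities for which
$$\|f\|_{(s)}=\|f\|_1+V(f)+\sup_{x\ne y}\frac{|f(x)-f(y)|}{|x-y|^s}$$
is finite. Then $\mathscr F_0$ consists of all densities of bounded variation. Unless stated otherwise, we take $s<1/2$ and set
$$\beta=\frac1{1+2s},\qquad \kappa=\sqrt{2d}\,\Big(\beta-\frac12\Big)=\sqrt{\frac d2}\;\frac{1-2s}{1+2s}.$$
Fix $\theta_0\in\mathbb R^d$ and $f_0\in\mathscr F_s$, and write $h_0$ and $\tau_0$ for the corresponding $h$ and $\tau$. For $0<\varepsilon\le1$ let $B_\varepsilon$ be the set of $(\theta,f)\in\mathbb R^d\times\mathscr F_s$ with $|\theta-\theta_0|+\|f-f_0\|_{(s)}\le\varepsilon$. The local maximal risk of an estimator $\hat p$ is
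$$\mathcal R_n(\hat p,\varepsilon)=\sup_{(\theta,f)\in B_\varepsilon}E_{\theta,f}[(\hat p-p_f)^2].$$
We write $P_{\theta,f}$ for the law of one observation. Inequalities are meant for large $n$. Constants $C$ and order symbols are uniform over $B_1$.

We begin with a representation of the functional. Set $\rho=\sqrt z$ and $\ell(x)=\rho-|x|$. For a bounded function $\chi$ on $[0,\rho]$ let
$$a_\chi(x)=\frac{\chi(\sqrt{z-x^2})}{\sqrt{z-x^2}}\,\mathbf 1[z/2<x^2<z].$$
By symmetry of the convolution,
$$p_f=2\int_{z/2}^z g(z-y)g(y)\,dy=\int a_hf .$$
If $f=cf_0+\Psi$ and $\Psi$ vanishes on $\{x^2\le z/2\}$, it follows that
$$p_f=c^2p_{f_0}+c\int a_{h_0}\Psi.\tag{2.1}$$

For the lower bound we assume that $\tau_0>0$, that $f_0$ has finite Fisher information for location, and that
$$P(|e^\top U|\le x)\le Cx\quad\text{for all }x>0\text{ and all unit vectors }e.\tag{2.2}$$
Condition (2.2) holds if $U$ has a bounded density. Finite Fisher information implies $f_0'\in L_1\cap L_2$. Hence $f_0$ has bounded variation and is Hölder with exponent $1/2$. It also implies
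$$\int\Big(\sqrt{f_0(x-t)}-\sqrt{f_0(x)}\Big)^2dx\le Ct^2.\tag{2.3}$$
Replacing $Y$ by $Y-\theta_0^\top U$, we may take $\theta_0=0$.

To define the local alternatives, fix $0<\gamma<\sqrt{2d}$ and $1/2<\beta_0<\beta_1<\beta_2<\beta$, and put
$$R_0=n^{-\beta_0},\qquad R=n^{-\beta_1},\qquad r=n^{-\beta_2}.$$
For $r\le q\le R$ let
$$w_q(x)=\big(\min(xq^{-3/2},x^{-1/2})-R^{-1/2}\big)_+,\quad x>0,$$
and $w_q(x)=0$ for $x\le0$. This function is unimodal, vanishes outside $(0,R)$, is bounded by $q^{-1/2}$, and has Lipschitz constant $q^{-3/2}$. Set
$$\Psi_q(x)=\frac{\gamma}{\sqrt{nh_0(\rho)}}\big(f_0(\rho)w_q(\rho-x)+f_0(-\rho)w_q(\rho+x)\big)$$
and $\mu_q=\int\Psi_q=O(\sqrt{R/n})$. The alternatives are
$$f_\pm=(1\mp\mu_r)f_0\pm\Psi_r .$$
We have $\|\Psi_r\|_{(s)}\le Cn^{-1/2}r^{-1/2-s}\to0$, and $f_0$ is bounded away from zero near the support of $\Psi_r$. Thus $f_+$ and $f_-$ are densities with finite Fisher information, and $\|f_\pm-f_0\|_{(s)}\to0$.

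On the support of $\Psi_r$ we have $a_{h_0}=(1+o(1))h_0(0+)/\sqrt{2\rho\ell}$. Also $\int w_r(x)x^{-1/2}dx=\log(R/r)+O(1)$ and $\tau_0^2=h_0^2(0+)h_0(\rho)/(2\rho)$. Therefore (2.1) yields
$$p_{f_\pm}-p_{f_0}=\pm\big(\gamma(\beta_2-\beta_1)\tau_0+o(1)\big)\frac{\log n}{\sqrt n}.\tag{2.4}$$

Let $\pi$ be the uniform distribution on $\{|\theta|\le R_0\}$. We shall show that, for either sign,
$$\Big\|\int P^n_{\theta,f_\pm}\,\pi(d\theta)-P^n_{0,f_0}\Big\|\to0\tag{2.5}$$
in total variation. Fix the sign, write $E_0$ for expectation under $(0,f_0)$, and set
$$\xi_{q,\theta}(u,y)=\pm\Big(\frac{\Psi_q(y-\theta^\top u)}{f_0(y)}-\mu_q\Big),\qquad|\theta|\le R_0,$$
with $0/0=0$. These functions are centered under $E_0$ and bounded by $C(nr)^{-1/2}$, which decreases like a power of $n$.

Let $Q_\theta$ have density $1+\xi_{r,\theta}$ with respect to $P_{0,f_0}$. The conditional density of $Y$ given $U=u$ under $Q_\theta$ is
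$$(1\mp\mu_r)f_0(y)\pm\Psi_r(y-\theta^\top u).$$
Under $P_{\theta,f_\pm}$ it is the same with $f_0(y-\theta^\top u)$ in place of $f_0(y)$. By (2.3) and the inequality
$$|\sqrt{x+w}-\sqrt{y+w}|\le\sqrt2\,|\sqrt x-\sqrt y|,\qquad|w|\le\min(x,y)/2,\tag{2.6}$$
the squared Hellinger distance of the two laws is $O(R_0^2)=o(1/n)$. Hence (2.5) follows if
$$L=\int L_\theta\,\pi(d\theta),\qquad L_\theta=\prod_{j=1}^n\big(1+\xi_{r,\theta}(U_j,Y_j)\big),$$
satisfies $E_0|L-1|\to0$.

For this we need the covariances of the functions $\xi_{q,\theta}$. The integral $\int w_q(x)w_{q'}(x+t)\,dx$ vanishes for $|t|\ge R$. For $|t|<R$ it equals
$$\log(R/y)+O(1),\qquad y=\max(q,q',|t|).$$
To see this, assume $t\ge0$ by symmetry. On $0<x\le y$ one factor is at most $y^{-1/2}$ and the other at most $x^{-1/2}$. On $x>y$ the first factor is $(x^{-1/2}-R^{-1/2})_+$, and the second differs from it by at most $yx^{-3/2}$. Integration gives the formula.

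Where the functions $\Psi_q(\cdot-\theta^\top u)$ do not vanish, $f_0$ equals $f_0(\rho)$ or $f_0(-\rho)$ up to a factor $1+O(R_0^{1/2})$. Moreover $n\mu_q\mu_{q'}=O(R)$. Condition (2.2) gives $E[\log_+(x/|e^\top U|)]\le Cx$ for all $x>0$. We apply the above formula with $|t|=|(\theta-\theta')^\top U|$ and take expectations. With $v(q)=\gamma^2\log_+(R/q)$ we obtain, uniformly in all indices,
$$nE_0[\xi_{q,\theta}\xi_{q',\theta'}]=v\big(\max(q,q',|\theta-\theta'|)\big)+O(1)\tag{2.7}$$
and
$$nE_0[\xi_{r,\theta}\xi_{r,\theta'}]\le\frac{CR}{|\theta-\theta'|}\quad\text{if }|\theta-\theta'|>R.\tag{2.8}$$
If each of $\xi,\xi',\zeta$ is zero or one of these functions, and $|\lambda|\le1$, a Taylor expansion gives
$$\Big(E_0\big[(1+\xi)(1+\xi')e^{\lambda\zeta}\big]\Big)^n\le C\exp\Big(nE_0\Big[\xi\xi'+\lambda(\xi+\xi')\zeta+\frac{\lambda^2}2\zeta^2\Big]\Big).\tag{2.9}$$
Indeed, the terms of higher order contribute $O((nr)^{-1/2}\log n)=o(1)$ to the exponent.

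Next we truncate $L$. Call $q$ a *level* if $q=Re^{-i}\ge r$ for an integer $i\ge0$. Set $t_n=(\log n)^{3/4}$ and
$$Z_{q,\theta}=\sum_{j=1}^n\xi_{q,\theta}(U_j,Y_j),\qquad G_\theta=\{Z_{q,\theta}\le v(q)+t_n\text{ for all levels }q\}.$$
Let $\bar L=\int L_\theta\mathbf 1_{G_\theta}\,\pi(d\theta)$. From (2.7) and (2.9) with $\xi'=0$ and $\lambda=(\log n)^{-1/2}$ we get
$$Q_\theta^n\big(Z_{q,\theta}>v(q)+t_n\big)\le C\exp\big(\lambda^2v(q)/2-\lambda t_n\big)\le C\exp\big(-(\log n)^{1/4}\big).$$
There are $O(\log n)$ levels. Hence $E_0[\bar L]\to1$ and $E_0|L-\bar L|\to0$.

Now consider the second moment of $\bar L$. If $|\theta-\theta'|\le R$, let $q$ be the smallest level with $q\ge|\theta-\theta'|$. Then $q$ lies between $\max(r,|\theta-\theta'|)$ and $e$ times this number. Apply (2.9) with $\xi=\xi_{r,\theta}$, $\xi'=\xi_{r,\theta'}$, $\zeta=\xi_{q,\theta}$ and $\lambda=-1$. By (2.7), each of the four covariances, multiplied by $n$, equals $v(q)+O(1)$. Therefore
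$$E_0[L_\theta L_{\theta'}\mathbf 1_{G_\theta}]\le e^{v(q)+t_n}E_0[L_\theta L_{\theta'}e^{-Z_{q,\theta}}]\le Ce^{v(q)/2+t_n}\le Ce^{t_n}\Big(\frac R{|\theta-\theta'|}\Big)^{\gamma^2/2}.$$
Since $\gamma^2/2<d$, these pairs contribute $O(e^{t_n}(R/R_0)^d)=o(1)$ to $E_0[\bar L^2]$.

For the remaining pairs, (2.8) gives $E_0[L_\theta L_{\theta'}]\le\exp(CR/|\theta-\theta'|)$. This bound is at most $e^C$, and $R/|\theta-\theta'|\to0$ in $\pi\otimes\pi$-probability. Thus $E_0[\bar L^2]\le1+o(1)$. It follows that $E_0[(\bar L-1)^2]\to0$, and (2.5) is proved.

By (2.5), the two mixtures have a common part of mass $1-o(1)$. Integrating the inequality
$$(\hat p-p_{f_+})^2+(\hat p-p_{f_-})^2\ge\tfrac12(p_{f_+}-p_{f_-})^2\tag{2.10}$$
over this part and using (2.4), we get
$$\liminf_{n\to\infty}\frac n{(\log n)^2}\mathcal R_n(\hat p,\varepsilon)\ge\gamma^2(\beta_2-\beta_1)^2\tau_0^2 .$$
Here $\gamma(\beta_2-\beta_1)$ can be taken arbitrarily close to $\kappa$.

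We can also pass to a fixed parameter. Let $0<c<\kappa\tau_0$, and decrease $\varepsilon$ so that $c<\kappa\tau(f)$ on $B_\varepsilon$. Let $\mathscr E_0$ consist of the pairs $(\theta,f)$ at distance less than $\varepsilon$ from $(\theta_0,f_0)$ for which $f$ has finite Fisher information. Its closure $\mathscr E$ is a complete metric space. Since $P_{\theta,f}$ and $p_f$ are continuous in $(\theta,f)$, the functions
$$\Pi_n(\theta,f)=P^n_{\theta,f}\big(|\hat p-p_f|>c\log n/\sqrt n\big)$$
are lower semicontinuous. Hence the sets $\bigcup_{n\ge i}\{\Pi_n>1/2-1/i\}$, $i\ge1$, are open in $\mathscr E$.

These sets are also dense. Indeed, apply the above construction at any point of $\mathscr E_0$, with $\gamma(\beta_2-\beta_1)$ close to $\kappa$. By (2.4), the two events $\{|\hat p-p_{f_\pm}|\le c\log n/\sqrt n\}$ are disjoint. By (2.5), we then have $\Pi_n\ge1/2-o(1)$ along a sequence in $\mathscr E_0$ that converges to the given point. Baire's theorem shows that the open sets have a common element. We have proved the following.

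**Theorem 2.** *Let $0\le s<1/2$ and assume (2.2). Let $f_0$ have finite Fisher information and $\tau_0>0$. Then every sequence of estimators $\hat p$ satisfies, for every $0<\varepsilon\le1$,*
$$\liminf_{n\to\infty}\frac n{(\log n)^2}\,\mathcal R_n(\hat p,\varepsilon)\ge\kappa^2\tau_0^2 .$$
*Moreover, for each $c<\kappa\tau_0$ there is a pair $(\theta,f)\in B_\varepsilon$, not depending on $n$, with*
$$\limsup_{n\to\infty}P^n_{\theta,f}\Big(|\hat p-p_f|>c\,\frac{\log n}{\sqrt n}\Big)\ge\frac12 .$$

We turn to the estimator. From now on $\theta_0$ and $f_0\in\mathscr F_s$ are arbitrary, and (2.2) is not needed. Set
$$n_0=\Big\lceil\frac n{\sqrt{\log n}}\Big\rceil,\qquad N=n-n_0,\qquad\eta=\frac{(\log n)^{7/8}}{\sqrt n},\qquad b=\Big(\frac{\log n}n\Big)^\beta .$$

The first $n_0$ observations provide preliminary estimators of $\theta$ and $h$. Let $\tilde\theta$ minimize the convex function $\vartheta\mapsto n_0^{-1}\sum_{j\le n_0}\log\cosh(Y_j-\vartheta^\top U_j)$, with $\tilde\theta=0$ if there is no unique minimizer. Let $\tilde H$ be the empirical distribution function of $|Y_j-\tilde\theta^\top U_j|$, $j\le n_0$.

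In the spirit of Donoho (1988), we look for a function of small variation whose integral is close to $\tilde H$. Write $\|\chi\|_V$ for the sum of the supremum norm and the variation of $\chi$ on $[0,\rho]$. Enumerate the step functions on $[0,\rho]$ with rational values and jump points. Let $\tilde h$ be the first that comes within $1$ of the infimum, over these functions, of
$$\|\chi\|_V+\frac1\eta\sup_{0\le y\le\rho}\Big|\int_0^y\chi-\tilde H(y)\Big| .$$
We claim that, with probability at least $1-C\exp(-n_0\eta^2/C)$,
$$|\tilde\theta-\theta|\le\eta,\qquad\|\tilde h\|_V\le C,\qquad\sup_{0\le y\le\rho}\Big|\int_0^y(\tilde h-h)\Big|\le C\eta.\tag{2.11}$$

The gradient of the convex criterion at $\theta+t$ is
$$G_n(t)=-\frac1{n_0}\sum_{j\le n_0}U_j\tanh(X_j-t^\top U_j).$$
Its mean $G$ has $G(0)=0$ because $U$ is centered. All densities in $B_1$ give mass at least $1/4$ to one fixed compact interval. Hence $t^\top G(t)\ge c|t|^2$ for $|t|\le1$, with a fixed $c>0$. Both $G_n$ and $G$ have Lipschitz constant $1$. Hoeffding's inequality on a $c\eta/4$-net of the sphere $|t|=\eta$ now shows that $t^\top G_n(t)>0$ on this sphere with the required probability. By convexity this gives the first bound in (2.11).

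The residuals then differ from the errors by at most $\eta$. Since $h$ is bounded, the Dvoretzky–Kiefer–Wolfowitz inequality gives $\sup_y|\tilde H(y)-\int_0^yh|\le C\eta$ with the required probability. On $[0,\rho]$, the function $h$ is an $L_1$-limit of our step functions with $\|\chi\|_V\le\|h\|_V+1$. So the infimum defining $\tilde h$ is bounded, and the other two bounds follow.

Our estimators will be truncated to $[0,n]$, so the event on which (2.11) fails contributes $o(1/n)$ to the risk. We therefore condition on the first $n_0$ observations and assume (2.11).

We collect some properties of $a=a_{\tilde h}$. The substitution $y=\sqrt{z-x^2}$ and an integration by parts give
$$\int af-p_f=\int_0^{\sqrt{z/2}}(\tilde h-h)(y)\,\frac{h(\sqrt{z-y^2})}{\sqrt{z-y^2}}\,dy=O(\eta).\tag{2.12}$$
Since $z-x^2\ge\rho\ell(x)$ on the support of $a$, we have for all $q>0$
$$\|a\mathbf 1[\ell\le q]\|_1\le Cq^{1/2},\qquad V(a\mathbf 1[\ell>q])\le Cq^{-1/2}.\tag{2.13}$$
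Write $a^\wedge(\omega)=\int e^{-i\omega x}a(x)\,dx$. The Fourier transforms of the two functions in (2.13) are bounded by $Cq^{1/2}$ and $Cq^{-1/2}/|\omega|$, respectively. Consequently,
$$|a^\wedge(\omega)|^2\le C\min(1,1/|\omega|),\qquad\big\|(a\mathbf 1[\ell>q])^\wedge-a^\wedge\mathbf 1[|\omega|\le1/q]\big\|_2\le C.\tag{2.14}$$
We also have
$$\Big|\int a(x)\big(f(x+t)-f(x)\big)dx\Big|\le C|t|^{s+1/2}.\tag{2.15}$$
For the part $a\mathbf 1[\ell\le|t|]$ this is immediate from (2.13). Let $a_j$, $j\ge0$, be the restriction of $a$ to $\{2^j|t|<\ell\le2^{j+1}|t|\}$ and to one of the half-lines $\pm x>0$. Its contribution is
$$\Big|\int\big(a_j(x-t)-a_j(x)\big)\big(f(x)-f(\pm\rho)\big)dx\Big|\le C|t|\,(2^j|t|)^{s-1/2}.$$
Summing over $j$ gives (2.15).

Let $K$ be an even Schwartz function whose Fourier transform takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $K_b(x)=K(x/b)/b$ and $A=a*K_b$. By (2.14),
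$$\|A^\wedge\|_1\le Cb^{-1/2}\le C\sqrt{n/\log n},\qquad\|A^\wedge\|_2^2\le C\log n.\tag{2.16}$$
If $\vartheta$ were the true parameter, we would estimate $p_f$ by
$$T(\vartheta)=\frac1N\sum_{j>n_0}A(Y_j-\vartheta^\top U_j).$$
From (2.12), (2.15), (2.16) and $b^{s+1/2}=\sqrt{\log n/n}$ we obtain
$$E\big[(T(\vartheta)-p_f)^2\big]\le C\Big(\frac{\log n}n+\eta^2+|\vartheta-\theta|^{2s+1}\Big).\tag{2.17}$$
The last term is too large for $\vartheta=\tilde\theta$. It is negligible for a point $\vartheta_*$ nearest to $\theta$ in the grid
$$\Theta=\{\vartheta\in n^{-1}\mathbb Z^d:|\vartheta-\tilde\theta|\le2\eta\}.$$
Thus $T(\vartheta_*)$ has mean squared error $o((\log n)^2/n)$. It remains to approximate $T(\vartheta_*)$ without knowing $\vartheta_*$.

Assume now that $U$ has a density, and let $\varphi$ be its characteristic function. Define
$$\alpha(t)=\frac{1-\varphi(t)}{1-|\varphi(t)|^2},\qquad m(t,u)=\alpha(t)\big(e^{-it^\top u}-\overline{\varphi(t)}\big),$$
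with $\alpha(0)=1/2$. Since $\varphi(t)=1-t^\top\Sigma t/2+O(|t|^3)$, the function $\alpha$ is continuous. By the Riemann–Lebesgue lemma it tends to $1$ at infinity. Hence, uniformly in $|u|\le1$, the function $m(\cdot,u)$ is bounded and uniformly continuous, and
$$m(t,u)-e^{-it^\top u}\mathbf 1[|t|>1]\to0\quad\text{as }|t|\to0\text{ or }|t|\to\infty.\tag{2.18}$$
Clearly $m(-t,u)=\overline{m(t,u)}$ and $E[m(t,U)]=0$. We have chosen $\alpha$ so that $\alpha+\bar\alpha\varphi=1$. This gives
$$m(t,u)-e^{-it^\top u}m(-t,u)=e^{-it^\top u}-1.\tag{2.19}$$

For $\delta\in\mathbb R^d$ define the real function
$$D_\delta(x,u)=\frac1{2\pi}\int e^{i\omega x}m(\omega\delta,u)A^\wedge(\omega)\,d\omega,$$
and set
$$S(\vartheta,\vartheta')=\frac1N\sum_{j>n_0}D_{\vartheta'-\vartheta}(Y_j-\vartheta^\top U_j,U_j).$$
The statistic $S(\vartheta,\vartheta')$ has mean zero when $\vartheta$ is the true parameter, whatever the error density. By (2.19) we have the exact identity
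$$T(\vartheta')-T(\vartheta)=S(\vartheta,\vartheta')-S(\vartheta',\vartheta).\tag{2.20}$$
Let $M(\vartheta)=\max_{\vartheta'\in\Theta}|S(\vartheta,\vartheta')|$. Our estimator is
$$\hat p=\max_{\vartheta\in\Theta}\big(T(\vartheta)-M(\vartheta)\big),\tag{2.21}$$
truncated to $[0,n]$. Truncation does not increase the error, and we ignore it in what follows. By (2.20), $T(\vartheta)-M(\vartheta)\le T(\vartheta_*)+M(\vartheta_*)$ for all $\vartheta\in\Theta$. Hence
$$|\hat p-T(\vartheta_*)|\le M(\vartheta_*).\tag{2.22}$$

To bound $M(\vartheta_*)$ we need the second moment of $D_\delta(X,U)$. By (2.16) and Plancherel's theorem it is at most $C\log n$. We show that, for continuous $f_0$ and uniformly in $|\delta|\le4\eta$,
$$E[D_\delta^2(X,U)]\le\big(\tau_0^2+C\varepsilon+o(1)\big)\Big(\beta-\frac12\Big)\log n.\tag{2.23}$$
Let $a^\circ=a\mathbf 1[b<\ell\le|\delta|]$. By (2.14), the Fourier transform of $D_\delta(\cdot,u)-a^\circ(\cdot-\delta^\top u)$ differs by $O(1)$ in $L_2$ from
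$$a^\wedge(\omega)\mathbf 1[|\omega|\le1/b]\Big(m(\omega\delta,u)-e^{-i\omega\delta^\top u}\mathbf 1[|\omega\delta|>1]\Big).$$
Given $\zeta>0$, by (2.18) the last factor is at most $\zeta$ in modulus outside some band $1/\Lambda\le|\omega\delta|\le\Lambda$. By (2.14), the squared $L_2$-norm of the displayed function is then at most $C\zeta^2\log n+C\log\Lambda$. It is therefore $o(\log n)$. Since $f$ is bounded, it suffices to prove (2.23) with $a^\circ(X-\delta^\top U)$ in place of $D_\delta(X,U)$.

The function $a^\circ(\cdot-\delta^\top u)$ is supported within $8\eta$ of $\pm\rho$, where $f\le f_0(\pm\rho)+\varepsilon+o(1)$. Substituting $y=\sqrt{z-x^2}$, we find
$$E[a^\circ(X-\delta^\top U)^2]\le\frac{h_0(\rho)+2\varepsilon+o(1)}{\rho}\int_{\sqrt{\rho b}}^{\sqrt{8\rho\eta}}\tilde h^2(y)\,\frac{dy}y .$$
By (2.11), $|\tilde h-h|(y)$ is at most $C\eta/y$ plus the variation of $\tilde h-h$ on $[y,2y]$. Thus $\int_\eta^{\rho/2}|\tilde h-h|(y)\,dy/y\le C$. The range $\sqrt{\rho b}\le y\le\eta$, if not empty, has logarithmic length $O(\log\log n)$. So replacing $\tilde h$ by $h$ changes the integral by $o(\log n)$. On the range of integration we have $h\le h_0(0+)+2\varepsilon+o(1)$, and this range has logarithmic length $\frac12(\beta-\frac12+o(1))\log n$. This proves (2.23).

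Let $X^*=Y-\vartheta_*^\top U$. Since $f$ has bounded variation and $|\vartheta_*-\theta|\le\sqrt d/n$, every bounded function $\psi$ satisfies
$$\big|E[\psi(X^*,U)]-E[\psi(X,U)]\big|\le\frac Cn\sup|\psi| .\tag{2.24}$$
Write $W(\psi)=N^{-1}\sum_{j>n_0}\psi(X_j^*,U_j)$. Let $\iota$ and $\sigma$ be positive constants, and consider at most $n^{\iota+o(1)}$ functions $\psi$ with
$$\sup|\psi|\le C\sqrt{n/\log n},\qquad E[\psi(X,U)]=0,\qquad E[\psi^2(X,U)]\le(\sigma^2+o(1))\log n .$$
For fixed real $\lambda$, the variables $\lambda\sqrt n\,\psi/N$ tend to zero uniformly. A Taylor expansion and (2.24) give $E[\exp(\lambda\sqrt n\,W(\psi))]\le n^{\lambda^2\sigma^2/2+o(1)}$. Taking $|\lambda|=\sqrt{2\iota}/\sigma$, we obtain
$$P\Big(\max_\psi\sqrt n\,|W(\psi)|>x\log n\Big)\le n^{-|\lambda|(x-\sqrt{2\iota}\,\sigma)+o(1)},$$
where the term $o(1)$ does not depend on $x$. Integration over $x$ yields
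$$E\Big[\max_\psi W(\psi)^2\Big]\le\big(2\iota\sigma^2+o(1)\big)\frac{(\log n)^2}n .\tag{2.25}$$

Now $M(\vartheta_*)$ is at most the maximum of $|W(D_\delta)|$ over $\delta\in n^{-1}\mathbb Z^d$ with $|\delta|\le4\eta$. By (2.16), the functions $D_\delta$ have the required supremum bound. The index set contains a $(b/\log n)$-net with at most $n^{d(\beta-1/2)+o(1)}$ points. On the net we apply (2.25) with
$$\iota=d\Big(\beta-\frac12\Big),\qquad\sigma^2=(\tau_0^2+C\varepsilon)\Big(\beta-\frac12\Big),$$
so that $2\iota\sigma^2=\kappa^2(\tau_0^2+C\varepsilon)$. If $f_0$ is not continuous, we use $\sigma^2=C$ instead.

If $\delta'$ is a net point nearest to $\delta$, then $|\omega\delta-\omega\delta'|\le2/\log n$ on the support of $A^\wedge$. By uniform continuity of $m$, the differences $D_\delta-D_{\delta'}$ have second moment $o(\log n)$. For them (2.25) applies with $\iota=d$ and arbitrarily small $\sigma$, so they are negligible. Together with (2.17) and (2.22) this gives the following result.

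**Theorem 3.** *Let $0\le s<1/2$ and let $U$ have a density. For all $\theta_0\in\mathbb R^d$ and $f_0\in\mathscr F_s$, the estimator (2.21) satisfies $\mathcal R_n(\hat p,1)=O((\log n)^2/n)$. If $f_0$ is continuous, then*
$$\lim_{\varepsilon\to0}\limsup_{n\to\infty}\frac n{(\log n)^2}\,\mathcal R_n(\hat p,\varepsilon)\le\kappa^2\tau_0^2 .$$

The estimator uses $s$ and the distribution of $U$, but not $\theta_0$, $f_0$ or $\varepsilon$. If $U$ has a bounded density, Theorems 2 and 3 show that it is locally asymptotically minimax at every $f_0$ with finite Fisher information and $\tau_0>0$. The case $s=0$ is (1.1).

The loss of rate disappears for $1/2<s\le1$. In the proof of (2.15) only indices with $2^j|t|\le\rho$ contribute, so the bound becomes $C|t|$ for $|t|\le1$. Take $n_0=\lfloor n/2\rfloor$, $\eta=\sqrt{\log n/n}$ and $b=\log n/n$. Then (2.11) holds with probability tending to one. On this event, $T(\tilde\theta)$ has conditional bias $O(\eta+\sqrt b)$ and conditional variance $O(\log n/n)$. Hence $T(\tilde\theta)-p_f=O_P(\sqrt{\log n/n})$ for $f\in\mathscr F_s$, whether or not $U$ has a density. We do not treat $s=1/2$.

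## 3. Result for two samples

In this section $d=1$ and $P(U=1)=P(U=-1)=1/2$. We then have two samples, shifted by $\theta$ and $-\theta$. The function $\alpha$ above becomes $1/(1+\cos t)$ and has poles. These reflect a real obstacle: shifting an oscillation by half a period to the left has the same effect as shifting it by half a period to the right. Let $0\le s<1/2$ and
$$\nu=\max\Big(\frac5{12},\frac{1+2s}4\Big).$$

For the lower bound let $f_0$ have finite Fisher information and $\tau_0>0$. We may take $\theta_0=0$ and, changing the sign of $Y$ if necessary, $f_0(\rho)>0$. Let $\delta=n^{-1/2}$, and let $J$ be the smallest even integer with $J\ge n^{1/6}$. With $c_n=c\min(n^{-1/6},n^{-s/2})$ set
$$\Psi(x)=c_n\Big(1-\frac{|x-\rho|}{J\delta}\Big)_+\cos\frac{\pi(x-\rho)}\delta,\qquad f_\pm=f_0\pm\Psi .$$
Since $J$ is even, $\int\Psi=0$. Also $\|\Psi\|_{(s)}\le Cc_n(J+\delta^{-s})\le Cc$. For small $c>0$, the pairs $(0,f_+)$ and $(\delta,f_-)$ therefore belong to $B_\varepsilon$.

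For both values $u=\pm1$, the shift by $\delta u$ changes the sign of the cosine. Hence $\Psi(y)+\Psi(y-\delta u)$ is bounded in absolute value by $c_n/J$ and vanishes outside an interval of length $4J\delta$. With (2.3) and (2.6) we see that the squared Hellinger distance of $P_{0,f_+}$ and $P_{\delta,f_-}$ is at most
$$C\big(\delta^2+c_n^2\delta/J\big)\le C/n .$$
The $n$-fold products thus have a common part whose mass is bounded away from zero.

For small $t>0$ write $a_{h_0}(\rho-t)=t^{-1/2}\chi(t)$. The function $\chi$ has bounded variation, and $\chi(0+)>0$. By (2.1),
$$p_{f_+}-p_{f_-}=2c_n\sqrt\delta\int_0^J\chi(\delta x)\Big(1-\frac xJ\Big)\frac{\cos\pi x}{\sqrt x}\,dx .$$
Integration by parts shows that the range $x>x_0$ contributes $O(x_0^{-1/2})$ to the integral, uniformly in $n$. So the integral converges to
$$\chi(0+)\int_0^\infty\frac{\cos\pi x}{\sqrt x}\,dx=\frac{\chi(0+)}{\sqrt2}.$$
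Since $c_n\sqrt\delta=cn^{-\nu}$, inequality (2.10) bounds $\mathcal R_n(\hat p,\varepsilon)$ from below by a positive multiple of $n^{-2\nu}$.

We turn to the upper bound. Relations (2.11)–(2.17) and (2.24) did not use a density of $U$. If $s>1/3$, then (2.17) shows that $T(\tilde\theta)$, truncated to $[0,n]$, has risk $O(\eta^{2s+1})=O(n^{-2\nu}(\log n)^2)$.

If $s\le1/3$, we use only bounded variation and carry out the construction of Section 2 with $s=0$. We remove the poles by taking
$$\alpha(t)=\frac{1-\Phi(t)}{1+\cos t},\qquad\Phi(t)=\frac1{2J+1}\sum_{|j|\le J}(-1)^je^{ijt},$$
with $\alpha$ extended by continuity. Define $m$, $D_\delta$, $S$, $M$ and $\hat p$ as before, where $\delta$ is again a free index. The right-hand side of (2.19) is now multiplied by $1-\Phi(t)$. Therefore (2.22) is replaced by
$$|\hat p-T(\vartheta_*)|\le\max_\delta|W(D_\delta)|+\max_\delta|W(\Gamma_\delta)|,\tag{3.1}$$
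where the maxima extend over $\delta\in n^{-1}\mathbb Z$ with $|\delta|\le4\eta$, and
$$\Gamma_\delta(x,u)=\frac1{2J+1}\sum_{|j|\le J}(-1)^j\big(A(x+j\delta-\delta u)-A(x+j\delta)\big).$$

The function $|m(t,u)|=(1-\Phi(t))|\tan(t/2)|$ has period $2\pi$ and is at most $2$ for $|t|\le\pi/2$. At $t=\pi+y$ with $|y|\le\pi$ it is at most $\min(4/|y|,J^2|y|)$. Its square thus has integral $O(J)$ over a period. From (2.14), Plancherel's theorem and the Cauchy–Schwarz inequality we obtain
$$E[D_\delta^2(X,U)]\le CJ\log n,\qquad\sup|D_\delta|\le C\sqrt{J\log n/b}=C\sqrt{Jn}.$$
By (2.16), the same bounds hold for $\Gamma_\delta$. As before, $D_\delta(X,U)$ is centered.

It remains to bound the mean of $\Gamma_\delta(X,U)$. This mean is even in $\delta$, so let $\delta>0$. The second difference $a(x+\delta)-2a(x)+a(x-\delta)$ has the compactly supported primitive
$$\Lambda(x)=\int_x^{x+\delta}\big(a(y)-a(y-\delta)\big)dy .$$
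By (2.13), for every $x$,
$$\sum_{j\in\mathbb Z}|\Lambda(x+j\delta)|\le\|a-a(\cdot-\delta)\|_1\le C\sqrt\delta .$$
We average over $U$, move the kernel from $a$ to $f$, and integrate by parts. This gives
$$|E[\Gamma_\delta(X,U)]|\le\frac1{2(2J+1)}\int\sum_j|\Lambda(x+j\delta)|\;|(f*K_b)'(x)|\,dx\le\frac{C\sqrt\eta}J ,$$
because $V(f*K_b)\le\|K\|_1V(f)$.

Each maximum in (3.1) has at most $n$ terms. By (2.24) and Bernstein's inequality, the right-hand side of (3.1) therefore has $L_2$-norm at most
$$C\Big(\frac{\sqrt J\log n}{\sqrt n}+\frac{\sqrt\eta}J\Big)\le Cn^{-5/12}\log n .$$
In view of (2.17), we arrive at our last result.

**Theorem 4.** *Let $P(U=1)=P(U=-1)=1/2$ and $0\le s<1/2$. Let $f_0$ have finite Fisher information and $\tau_0>0$. For every $0<\varepsilon\le1$ there are positive constants $c$ and $C$ such that, for large $n$,*
$$c\,n^{-2\nu}\le\inf_{\hat p}\mathcal R_n(\hat p,\varepsilon)\le C\,n^{-2\nu}(\log n)^2,\qquad 2\nu=\max\Big(\frac56,\,s+\frac12\Big).$$

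For densities of bounded variation we have $s=0$ and $2\nu=5/6$. A single unknown shift between two samples thus turns the nearly parametric rate of Theorem 1 into a polynomially slower one.
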